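\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oD}{\overline{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Exponential convergence of GenCol with logarithmic tails\\ for smooth two-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic Column Generation (GenCol) solves transport problems by repeatedly adding one randomly found violated dual constraint to a small linear program. For two marginals it is known to converge, and the convergence has been observed to be exponential. We prove this rate for smooth problems in any dimension $d$, such as the quadratic cost with positive H\"older densities on bounded convex $C^{1,1}$ domains, discretized by $\ell$ points of comparable mass at mesh size $h$. Suppose that violated constraints are sampled nearly uniformly and that the working set may hold $\beta\ell$ configurations, with $\beta\ge C\log(1/\eps)$. Then any accuracy $\eps\ge Ch^{\min(d,2)}$ is reached after $O(\ell\log(1/\eps))$ iterations in expectation. The constants do not depend on the mesh, the initial state or the LP solver. The order is optimal, and for general solvers the logarithmic condition on $\beta$ cannot be removed. If $h=O(\ell^{-1/d})$, $\theta>0$ and $\beta\ge C_\theta\ell^\theta$, an exact optimizer is found after $O(\ell^{1+\theta})$ expected iterations. The proof rests on a Calder\'on--Zygmund type estimate for plans whose potentials violate some of the dual constraints.
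\end{abstract}

\section{Introduction}

A discrete transport problem between two marginals with $\ell$ points in total has up to order $\ell^2$ unknowns, yet it has an optimizer with fewer than $\ell$ nonzero entries. The GenCol algorithm, introduced by Friesecke, Schulz and V\"ogler \cite{FSV} and extended in \cite{FPa}, is built around this disparity. It keeps a working set of at most $\beta\ell$ configurations and repeats three steps:
\begin{itemize}
\item solve the linear program and its dual on the working set;
\item mutate active configurations at random until one violates its dual constraint, and add that one;
\item if the working set is full, discard old inactive configurations (the ``tail'').
\end{itemize}
Friesecke and Penka \cite{FPb} proved that for $\beta\ge2$ this converges with probability one, whatever the cost and the two marginals. Their argument exhibits a run of up to $\ell$ lucky proposals that lowers the cost, and they point out that it gives no rate. In computations the error decays exponentially \cite[Section 5.1]{FPa}.

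General theory gives no reason to expect this. Seen from the dual side, GenCol is Kelley's cutting plane method with random cuts, and Kelley's method can need exponentially many steps in the number of variables \cite[Section 3.3]{Ne}. There are methods that need only $O(\ell\log(\ell/\eps))$ cuts \cite{Va,LSW}, but they query a carefully centred point instead of an optimizer of the reduced dual. Clarkson's sampling method \cite{Cl} uses working sets of order $\ell^2$, which here is the whole problem. A linear rate is known for a related random block method \cite{XWZ}, with a constant that depends on the instance. Multiscale methods such as \cite{Sch} use the geometry of the points explicitly, whereas the search rule of GenCol ignores it.

In this paper we determine the rate of GenCol on \emph{smooth} problems. These are discretizations, with weights of comparable size, of continuous problems whose reduced cost grows quadratically away from the optimal map (Section~\ref{S:smooth}). We assume that the accepted configuration is nearly uniformly distributed among the violated ones (Section~\ref{S:alg}). Let $h$ be the mesh size and $d$ the dimension. Our main result, Theorem~\ref{T:rate}, is that
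\[
\E\bigl[\text{iterations needed for accuracy }\eps\bigr]\le C\,\ell\log(1/\eps)
\]
whenever $Ch^{\min(d,2)}\le\eps\le\frac12$ and $\beta\ge C\log(1/\eps)$. So the error is halved, on average, every $O(\ell)$ iterations, uniformly in the mesh. This holds however the LP solver breaks ties.

Three further results complete the picture. From a start far from the optimal map, every solver needs order $\ell\log(1/\eps)$ iterations (Theorem~\ref{T:lower}). If $\beta$ is only a small multiple of $\log(1/\eps)$, some solvers are slower by a power of $\ell$ (Theorem~\ref{T:short}). Finally, on quasi-uniform meshes and with $\beta$ of order $\ell^\theta$, the algorithm stops at an exact optimizer after $O(\ell^{1+\theta})$ expected iterations, for any fixed $\theta>0$ (Corollary~\ref{C:exact}). We count iterations, not running time. Our constants are not explicit, so we make no claim about the value $\beta=3$ used in practice.

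The reason for the fast convergence is that random sampling carries out a multiscale refinement by itself. We show that, up to constants and a discretization error, the violated constraints are accounted for by simple product sets, one for each ball in a hierarchy of balls. A ball with $k$ points can absorb only $O(k)$ samples from such sets. Each dyadic scale therefore costs $O(\ell)$ iterations.

The first of these two facts is the hard one. It contains a stability estimate: the $d$-th moment of the distance of a plan from the optimal map is bounded by $h^d$ plus the \emph{fraction} of violated constraints, however large the violations are (Corollary~\ref{C:stab}). For $d=1$ this is a relative of the Diaconis--Graham inequality \cite{DG}. The stability estimates in \cite{LN,GMT} control the second moment, which is not enough for our purpose when $d\ge3$. Our proof borrows the idea of linearizing the transport problem above a local scale from Goldman, Huesmann and Otto \cite{GHO}, and that of obtaining $L^p$ bounds by perturbation from Caffarelli and Peral \cite{CP}. The counting of samples is in the spirit of arguments from learning theory \cite{Hn,BRS}.

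\section{Smooth transport problems}\label{S:smooth}

\begin{dfn}
Let $D\subset\R^d$, $d\ge1$, be bounded, open and convex with $C^1$ boundary. Let $\mu=f\,dz$ be a probability measure with $f$ continuous and positive on $\oD$. Let $T\colon\oD\to\R^d$ be continuous and injective. The problem of transporting $\mu$ to $T_\sharp\mu$ with cost $c$ is \emph{smooth} if there are functions $\bar u_1,\bar u_2$, a constant $\lambda>0$ and a continuous field $A$ of symmetric matrices on $\oD\times\oD$ such that
\begin{equation}\label{eq:kappa}
\kappa(z,w):=c(z,Tw)-\bar u_1(z)-\bar u_2(w)=\tfrac12\langle A(z,w)(z-w),z-w\rangle\ge\lambda|z-w|^2 .
\end{equation}
\end{dfn}

Thus $T$ is the optimal map. We write $A(z)=A(z,z)$, which is uniformly positive definite.

The main example is $c(x,y)=\frac12|x-y|^2$, with positive H\"older continuous densities on the closures of two bounded convex $C^{1,1}$ domains. By \cite[Theorem 1.1]{CLW} the Brenier potential $\psi$ is $C^2$ up to the boundary, hence uniformly convex. Then \eqref{eq:kappa} holds with $T=\nabla\psi$ and $\kappa(z,w)=\psi(z)-\psi(w)-\langle\nabla\psi(w),z-w\rangle$.

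In the analysis we label each point of $T(\oD)$ by its preimage, so that both marginals live on $\oD$. After a dilation we may assume $\operatorname{diam}D=\frac12$.

\begin{dfn}
Fix $\Lambda\ge2$. A \emph{discretization with mesh size} $h\le\frac12$ consists of probability measures $\mu_1,\mu_2$ on finite sets $X,Y\subset\oD$ such that, with $\ell=|X|+|Y|$, all weights lie in $[1/(\Lambda\ell),\Lambda/\ell]$, and each $\mu_i$ can be coupled to $\mu$ without moving any mass farther than $h$.
\end{dfn}

For a mesh of cells with comparable masses and diameters $O(\ell^{-1/d})$ one has $h=O(\ell^{-1/d})$. For independent samples of comparable sizes in dimension $d\ge2$, the same holds with high probability up to a power of $\log\ell$ \cite{GTS}.

Throughout, constants depend only on the continuous problem and on $\Lambda$, unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for two-sided bounds. Balls are taken in $\oD$, that is, $B(z,r)=\{u\in\oD:|u-z|<r\}$ with $z\in\oD$. For $2h\le r\le1$, such a ball has mass $\asymp r^d$ under $\mu,\mu_1,\mu_2$, and contains $\asymp\ell r^d$ points of each of $X$ and $Y$. Also $\ell h^d\gtrsim1$.

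The cost of a plan $\gamma\in\Pi(\mu_1,\mu_2)$ equals $\int\kappa\,d\gamma$ up to an additive constant. Let $\gap(\gamma)$ be its excess over the optimal discrete cost, and put $d_*=\min(d,2)$. Some plan moves no mass farther than $2h$, so
\begin{equation}\label{eq:gap}
\lambda\int|x-y|^2d\gamma-Ch^2\le\gap(\gamma)\lesssim\Bigl(\int|x-y|^d\,d\gamma\Bigr)^{d_*/d}.
\end{equation}

We use four classical results. Here $M$ is the maximal operator for balls in $\oD$.
\begin{enumerate}
\item[(T1)] A convex function on $\R^d$ whose Monge--Amp\`ere measure is Lebesgue measure is a quadratic polynomial (J\"orgens, Calabi, Pogorelov; see \cite[Section 4.3]{Fi}).
\item[(T2)] Let $Z\in L^r(D;\R^d)$, $1<r<\infty$. There is $\zeta\in W^{1,r}(D)$, unique up to constants, with $\int\langle fA^{-1}\nabla\zeta,\nabla\chi\rangle=\int\langle Z,\nabla\chi\rangle$ for all Lipschitz $\chi$. It satisfies $\|\nabla\zeta\|_r\le C_r\|Z\|_r$ \cite{AQ}.
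\item[(T3)] For $\zeta\in W^{1,2}(D)$ and $u,u'$ outside a null set, $|\zeta(u)-\zeta(u')|\lesssim|u-u'|\,(M|\nabla\zeta|(u)+M|\nabla\zeta|(u'))$ \cite{Ha}.
\item[(T4)] Let $S$ be sublinear and bounded on $L^r$ for all $1<r<\infty$. Let $1<r_1\le r_2<\infty$, and let $\Theta\ge0$ satisfy $a^{r_1}\Theta(t)\le\Theta(at)\le a^{r_2}\Theta(t)$ for $a\ge1$. Then $\int\Theta(|Sg|)\le C\int\Theta(|g|)$, with $C$ depending only on $S,r_1,r_2$ (Marcinkiewicz interpolation, \cite[Chapter XII]{Zy}).
\end{enumerate}

\section{The algorithm}\label{S:alg}

For $\Omega\subset X\times Y$, the \emph{reduced problem} is to minimize the cost among plans supported in $\Omega$. Its dual has the constraints $u_1(x)+u_2(y)\le c(x,Ty)$ for $(x,y)\in\Omega$. We put $p=u_1-\bar u_1$ and $q=\bar u_2-u_2$. Then an optimal primal--dual pair satisfies
\begin{equation}\label{eq:state}
\gamma\in\Pi(\mu_1,\mu_2),\qquad p(x)-q(y)=\kappa(x,y)\ \text{ on }\supp\gamma,
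\end{equation}
and the set of \emph{violators}
\[
V=\{(x,y)\in X\times Y:\ p(x)-q(y)>\kappa(x,y)\}
\]
is disjoint from $\Omega$. If $V$ is empty, $\gamma$ is optimal for the full problem. We measure sets of pairs by $\nu=\mu_1\otimes\mu_2$, so that $\nu(V)\asymp|V|/\ell^2$.

\begin{algorithm}
\caption{GenCol for two marginals \cite{FPa,FPb}}
\begin{algorithmic}[1]
\Require $\beta\ge3$ and a feasible set $\Omega$ with $|\Omega|\le\beta\ell$
\For{$t=0,1,2,\dots$}
\State solve the reduced problem and its dual, obtaining $\gamma_t$ and $V_t$
\State \textbf{if} $V_t=\emptyset$ \textbf{then} return $\gamma_t$
\State mutate active pairs until a child $(x_t,y_t)\in V_t$ appears; add it to $\Omega$
\State \textbf{if} $|\Omega|>\beta\ell$ \textbf{then} remove the $\ell$ oldest inactive pairs
\EndFor
\end{algorithmic}
\end{algorithm}

Three lines need to be made precise.

{\it Line 2.} A \emph{solver} is any rule that returns an optimal extreme plan and an optimal dual solution. Its choice may depend on the entire past. An extreme plan has fewer than $\ell$ active pairs.

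{\it Line 4.} We assume that, conditionally on the past,
\begin{equation}\label{eq:unif}
\frac1{\Lambda|V_t|}\le\PP\bigl((x_t,y_t)=(x,y)\bigr)\le\frac{\Lambda}{|V_t|}\qquad\text{for all }(x,y)\in V_t .
\end{equation}
With two marginals every pair is a child of some active pair. So \eqref{eq:unif} holds if the distinct children are tried in uniformly random order. After enlarging $\Lambda$, it also holds if the parent is drawn according to its mass and a randomly chosen entry is redrawn uniformly. For assignment problems the latter is the same as drawing the parent uniformly. For general weights, uniformly drawn parents need not give \eqref{eq:unif}.

{\it Line 5.} Age is counted from the moment of insertion. When a pair is removed, more than $(\beta-2)\ell$ younger inactive pairs remain. Hence
\begin{equation}\label{eq:life}
\text{an accepted pair stays in $\Omega$ for at least $(\beta-2)\ell$ iterations.}
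\end{equation}
Active pairs are never removed, so the cost is nonincreasing.

\section{The structure of violated constraints}\label{S:structure}

This section is deterministic. It applies to any triple $(\gamma,p,q)$ satisfying \eqref{eq:state}.

For each $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_r$ be the family of balls of radius $r$ centred at a fixed maximal $r/4$-separated subset of $\oD$. These balls have bounded overlap, and every ball of radius at most $r/2$ lies in one of them.

\begin{dfn}
An \emph{$\alpha$-block} in a ball $Q$ is a nonempty set $E\times F$ with $E\subset X\cap Q$ and $F\subset Y\cap Q$ such that
\begin{equation}\label{eq:block}
\mu_2(F)\ge\alpha\,\mu_2(Q),\qquad \mu_1(E)\ge\alpha\,\mu_2(Q\setminus F),
\end{equation}
or such that the same holds with $(E,\mu_1)$ and $(F,\mu_2)$ interchanged. Let $g(Q)$ be the largest $\nu$-measure of an $\alpha$-block in $Q$ that is contained in $V$, or zero if there is none. Put
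\[
G_\delta=\sum_{r\ge\delta}\ \sum_{Q\in\mathcal Q_r}g(Q).
\]
\end{dfn}

A block may have very few rows, but then it must omit very few columns. This is what will make blocks quick to destroy.

For $s>d$ and $0<R\le1$, define
\[
\vartheta(t)=\min(1,t/R)^{s-d},\qquad\Phi(t)=t^d\vartheta(t).
\]
We have $a^d\Phi(t)\le\Phi(at)\le a^s\Phi(t)$ for $a\ge1$, and $t^s\le\Phi(t)\le t^d$ for $t\le1$. The weight $\vartheta$ is needed only for exact termination. On a first reading one may think of $\Phi(t)=t^d$.

\begin{thm}\label{T:structure}
For every smooth problem and every $s>d$ there are $\alpha,C>0$ such that, for all discretizations, all triples \eqref{eq:state}, all $R\in(0,1]$ and all $\delta\in[2h,1]$,
\begin{equation}\label{eq:structure}
\int\Phi(|x-y|)\,d\gamma+\int_V\vartheta(|x-y|)\,d\nu\le C\bigl(\Phi(\delta)+G_\delta\bigr).
\end{equation}
\end{thm}

We first show that the plan is nearly a translation wherever violators are scarce. We then glue the corresponding affine potentials together and show that the result almost solves a linear elliptic equation.

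\subsection{Local rigidity}

By gluing couplings we obtain random points $(z,x,y,w)$ with
\[
(x,y)\sim\gamma,\qquad z\sim\mu,\quad w\sim\mu,\qquad|z-x|\le h,\quad|w-y|\le h .
\]
Put
\[
\omega(u)=\tfrac12\E\bigl[|z-w|^{1/2}\bigm| z=u\bigr]+\tfrac12\E\bigl[|z-w|^{1/2}\bigm| w=u\bigr].
\]
Given $\eta\in(0,1)$, we call $B(z_0,r)$ \emph{rough} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $r\le\delta/\eta$;
\item[(ii)] the $\mu$-average of $\omega$ over $B(z_0,r')$ is at least $\sqrt r$ for some $r'\ge r$;
\item[(iii)] $V$ contains a set $E\times F$ with $E,F\subset B(z_0,r/\eta)$ and $\mu_1(E),\mu_2(F)\ge\eta r^d$.
\end{enumerate}

\begin{lma}\label{L:rigid}
For every $\sigma>0$ there is $\eta>0$ with the following property. If $r\le1$ and $B(z_0,r)$ is not rough, then there are $b\in\R^d$ with $|b|\le\min(r,\sigma)$ and an affine function $\varphi_0$ with gradient $A(z_0)b$ such that
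\begin{enumerate}
\item[(a)] the event that $z\in B(z_0,10r)$ and that $|z-w-b|>\sigma r$ or $|p(x)-\varphi_0(z)|>\sigma r^2$ has probability at most $\sigma r^d$;
\item[(b)] the set of $u\in B(z_0,10r)$ with $u+b\notin\oD$ or $u-b\notin\oD$ has $\mu$-measure at most $\sigma r^d$.
\end{enumerate}
\end{lma}

\begin{proof}
Suppose there are counterexamples with $\eta_n\to0$, centres $z_n\to z_\infty$ and radii $r_n\to r_\infty\in[0,1]$. Translate $z_n$ to the origin. Divide lengths by $r_n$, masses by $r_n^d$, and $p,q,\kappa$ by $r_n^2$. Since (i) fails, the rescaled mesh size tends to zero. Let $\Gamma_n$ be the rescaled law of $(z,w,p(x))$.

{\it Compactness.} Since (ii) fails,
\begin{equation}\label{eq:avg}
\tfrac12\int\bigl(1_{|z|<\rho}+1_{|w|<\rho}\bigr)|z-w|^{1/2}\,d\Gamma_n\le\Gamma_n(|z|<\rho)\lesssim\rho^d\qquad(\rho\ge1).
\end{equation}
So if one of $z,w$ is confined to a bounded set, the other is tight. In particular, $U_\rho=\{|z|,|w|<\rho\}$ has mass $\gtrsim1$ for some fixed $\rho=\rho_0$. Subtract a common constant from $p$ and $q$ so that $0$ is a median of $p(x)$ on $U_{\rho_0}$.

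Any two outcomes $(z,x,y,w)$ and $(z',x',y',w')$ satisfy
\begin{equation}\label{eq:cross}
p(x)-q(y')=p(x)-p(x')+\kappa(x',y').
\end{equation}
If both lie in $U_\rho$ and $p(x)-p(x')>C\rho^2$, it follows that $(x,y')\in V$. Since (iii) fails, the part of $U_\rho$ where $|p(x)|>C\rho^2$ has mass at most $2\eta_n$, for fixed $\rho\ge\rho_0$ and large $n$.

Along a subsequence, therefore, $\Gamma_n$ converges vaguely to a measure $\Gamma$, and no mass is lost over bounded sets of $z$ or of $w$. Both marginals of $\Gamma$ equal the limit of the rescaled measures $\mu$. The rescaled costs converge locally uniformly to a function $\kappa_\infty$. Any two points of $\supp\Gamma$ satisfy
\begin{equation}\label{eq:mono}
p-p'\le\kappa_\infty(z,w')-\kappa_\infty(z',w').
\end{equation}
Otherwise, by \eqref{eq:cross}, small neighbourhoods of the two points would produce a product set in $V$ as in (iii) for all large $n$.

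{\it The case $r_\infty>0$.} Summing \eqref{eq:mono} along cycles shows that the $(z,w)$-marginal of $\Gamma$ is cyclically monotone. It is thus an optimal plan \cite[Theorem 1.49]{Sa} between two equal measures, and so $z=w$. Now \eqref{eq:mono} gives $|p-p'|\lesssim|z-z'|^2$ on a convex domain, so $p$ is constant. We take $b=0$.

{\it The case $r_\infty=0$.} The rescaled domains converge to a set $\mathcal H$ which is $\R^d$ or a half-space. Both marginals are the same multiple of Lebesgue measure on $\mathcal H$, and $\kappa_\infty=\frac12\langle A(z_\infty)(z-w),z-w\rangle$. Choose linear coordinates in which $A(z_\infty)$ is the identity.

If $\mathcal H$ is a half-space, add to $\Gamma$ its mirror image, leaving $p$ unchanged. This preserves \eqref{eq:mono}, because reflecting one of two points of $\mathcal H$ does not decrease their distance. By \eqref{eq:mono}, the convex function
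\[
\psi(u)=\sup_{(z',w',p')\in\supp\Gamma}\bigl(\tfrac12|z'|^2-p'+\langle w',u-z'\rangle\bigr)
\]
satisfies $\psi(z)=\frac12|z|^2-p$ and $w\in\partial\psi(z)$ on $\supp\Gamma$. It is finite on a dense set, hence on $\R^d$. Almost every $w$ is a subgradient at no more than one point, so $\Gamma(w\in\partial\psi(E))=\Gamma(z\in E)$ for Borel sets $E$. Thus the Monge--Amp\`ere measure of $\psi$ is Lebesgue measure, and $\psi$ is quadratic by (T1).

Return to the original coordinates and the unreflected measure. We have shown that $z-w$ is an affine function of $z$ on $\supp\Gamma$. The limit of \eqref{eq:avg} forces it to be a constant $b$ with $|b|\le1$. Then $p$ is affine with gradient $A(z_\infty)b$. Since the marginals agree, $\mathcal H\pm b=\mathcal H$.

In both cases the vector $r_nb$, with the corresponding affine function, satisfies the conclusion of the lemma for large $n$. This is a contradiction.
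\end{proof}

\subsection{Proof of Theorem \ref{T:structure}}

We use four small parameters, chosen in the order $L,\sigma,\eta,\alpha$. Here $L\le\frac1{100}$, and $\eta$ is given by Lemma~\ref{L:rigid}. Constants in $\lesssim$ may depend on $s$, but not on these four parameters or on $R$. We write $o(1)$ for quantities that tend to zero with $\sigma$, with the same uniformity. Put $G=G_\delta$.

\medskip
{\it Step 1: a local length scale.} Define the $L$-Lipschitz function
\[
m(u)=\sup\{r-L|u-z_0|:\ B(z_0,r)\text{ rough}\},\qquad\text{and put}\quad I=\int\Phi(m)\,d\mu .
\]
The left side of \eqref{eq:structure} is at most $2$. We may therefore assume that $\Phi(\delta)+G$ is below any prescribed constant depending on $\eta$. In particular, $\delta\le\eta/2$.

Let $\alpha$ be at most a small multiple of $\eta^{d+1}$, and consider a ball of type (iii) that is not of type (i). If $r>\eta/2$, then $E\times F$ is a block in the ball $\oD\in\mathcal Q_1$, which contradicts the smallness of $G$. So $r\le\eta/2$. Then $E\times F$ is a block in some $Q\in\mathcal Q_\rho$ with $2r/\eta\le\rho<4r/\eta$, and $\rho^{2d}\le C_\eta\,g(Q)$. The function $(r-L|u-z_0|)_+$ is at most $\rho$ and vanishes outside the ball $(2/L)Q$. Hence all these balls together contribute at most $C_{L,\eta}G$ to $I$.

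Balls of type (ii) have $r\le\frac12$. For them, $r-L|u-z_0|\le C_L(M\omega(u))^2$, as one sees by averaging over $B(u,2r'/L)\supset B(z_0,r')$. Apply (T4) and Jensen's inequality to $t\mapsto\Phi(t^2)$, which is comparable to a convex function. Altogether, $\delta/\eta\le m\le\frac12$ and
\begin{equation}\label{eq:I}
I\le C_L\,\E\,\Phi(|z-w|)+C_{L,\eta}\bigl(\Phi(\delta)+G\bigr).
\end{equation}
Since $h\le m$, we also have $m(x)\asymp m(z)$ and $m(y)\asymp m(w)$.

\medskip
{\it Step 2: a reference potential.} Choose a maximal disjoint family of balls $B(z_i,m(z_i)/4)$. Put $r_i=2m(z_i)$ and $B_i=B(z_i,r_i)$. The Lipschitz bound on $m$ has these standard consequences:
\begin{itemize}
\item the balls $\frac12B_i$ cover $\oD$, and the balls $10B_i$ have bounded overlap;
\item $m\asymp r_i$ on $10B_i$, so that $\sum_i\Phi(r_i)r_i^d\asymp I$;
\item if $3B_i$ meets $3B_j$, then $r_j\le\frac65r_i$ and $B_j\subset10B_i$.
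\end{itemize}
Let $(\chi_i)$ be a partition of unity on $\oD$ with $\supp\chi_i\subset B_i$ and $|\nabla\chi_i|\lesssim1/r_i$.

No $B_i$ is rough, so Lemma~\ref{L:rigid} provides $b_i$ and $\varphi_i$. Call an outcome \emph{good for $i$} if it is not in the event described in (a). Suppose that $3B_i$ meets $3B_j$. For small $\sigma$, at least half of the outcomes with $z\in B_j$ are good for both indices. Since $\varphi_i-\varphi_j$ is affine, it follows that
\begin{equation}\label{eq:nb}
|b_i-b_j|\lesssim\sigma r_i,\qquad|\varphi_i-\varphi_j|\lesssim\sigma r_i^2\ \text{ on }10B_i .
\end{equation}
Because $|b_i|\le\min(r_i,\sigma)$, the oscillation of $f$ or $A$ on $10B_i$, multiplied by $|b_i|$, is $o(1)r_i$. Thus $\varphi=\sum_i\chi_i\varphi_i$ satisfies
\begin{equation}\label{eq:phi}
|\nabla\varphi|\lesssim m,\qquad|\varphi-\varphi_j|\lesssim\sigma r_j^2,\qquad|\nabla\varphi-Ab_j|\le o(1)r_j\qquad\text{on }B_j .
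\end{equation}

\medskip
{\it Step 3: outliers form blocks.} Put $e_1=p-\varphi$ on $X$ and $e_2=\varphi-q$ on $Y$. Let $\varrho_k^\pm=\min\bigl(1,\sqrt{(e_k)_\pm}\bigr)$ for $k=1,2$. By convexity of $D$, and for small $L$,
\[
|\varphi(x)-\varphi(y)|\le C|x-y|\bigl(m(x)+L|x-y|\bigr)\le\tfrac\lambda2|x-y|^2+Cm(x)^2 .
\]
On $V\cup\supp\gamma$ we have $\lambda|x-y|^2\le e_1(x)+e_2(y)+\varphi(x)-\varphi(y)$. Therefore
\begin{equation}\label{eq:edge}
|x-y|+\varrho_1^-(x)+\varrho_2^-(y)\lesssim\varrho_1^+(x)+\varrho_2^+(y)+m(x)\qquad\text{on }V\cup\supp\gamma .
\end{equation}

Call $Q\in\mathcal Q_r$ \emph{calm} if $m\le r/100$ at some point of $Q$. Then $r\ge\delta$, the oscillation of $\varphi$ on $Q$ is $O(r^2)$, and every $B_i$ that meets $\frac12Q$ has $r_i\le r/10$. An outcome with $z\in\frac12Q\cap B_i$ that is good for $i$ has $x,y\in Q$. By \eqref{eq:state} and \eqref{eq:phi} it also has $|e_1(x)|+|e_2(y)|\lesssim r^2$. The other outcomes with $z\in\frac12Q$ have probability $O(\sigma r^d)$. So for a constant $K_0\ge1$, the set
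\[
F_Q=\{y\in Y\cap Q:\ e_2(y)\ge-K_0^2r^2\}
\]
satisfies $\mu_2(F_Q)\gtrsim\mu_2(Q)$. For a large enough constant $K_1\ge1$, the set
\[
E_Q=\{x\in X\cap Q:\ e_1(x)>K_1^2r^2\}
\]
satisfies $E_Q\times F_Q\subset V$. Either this product is a block, or $\mu_1(E_Q)\le\alpha\mu_2(Q\setminus F_Q)$. In both cases,
\begin{equation}\label{eq:dich}
r^d\mu_1(E_Q)\lesssim g(Q)+\alpha\,r^d\mu_2\bigl(Q\cap\{\varrho_2^-\ge r\}\bigr).
\end{equation}
The same holds with the two marginals interchanged.

Let $\varrho_k^*$ equal $\varrho_k^+$ where $\varrho_k^+>200K_1m$, and zero elsewhere. Put
\[
W=\E\,\Phi(\varrho_1^*(x))+\E\,\Phi(\varrho_2^*(y)).
\]
A point with $\varrho_1^*>0$ lies in $E_Q$ for some calm $Q$ whose radius is between $\varrho_1^*/(2K_1)$ and $\varrho_1^*/K_1$. Multiply \eqref{eq:dich} by $\vartheta(r)\le1$ and sum over the calm balls. Using $\sum_{r\le t}\Phi(r)\lesssim\Phi(t)$ for dyadic $r$, and then \eqref{eq:edge}, we get
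\[
W\lesssim G+\alpha\,\E\bigl[\Phi(\varrho_1^-(x))+\Phi(\varrho_2^-(y))\bigr]\lesssim G+\alpha(W+I).
\]
For small $\alpha$ this gives
\begin{equation}\label{eq:W}
W\lesssim G+\alpha I .
\end{equation}

Next insert $\varrho_k^+\le\varrho_k^*+200K_1m$ and $m(y)\le m(x)+L|x-y|$ into \eqref{eq:edge}. We now fix $L$ so small that the term $L|x-y|$ can be absorbed. This yields
\begin{equation}\label{eq:edge2}
|x-y|\lesssim m(x)+\varrho_1^*(x)+\varrho_2^*(y)\qquad\text{on }V\cup\supp\gamma .
\end{equation}
In particular, every violator has $|x-y|\lesssim m(x)+\varrho_1^*(x)$ or $|x-y|\lesssim m(y)+\varrho_2^*(y)$. A ball of radius $t\ge h$ has $\mu_k$-mass $O(t^d)$. So both terms on the left of \eqref{eq:structure} are $\lesssim I+W\lesssim I+G$. It remains to bound $I$.

\medskip
{\it Step 4: the linear equation.} Given an outcome, choose an index $i$ with probability $\chi_i(z)$. Put $z'=z-b_i$ if this point lies in $\oD$, and $z'=z$ otherwise. The law of $z'$ has bounded density, because the balls $2B_i$ have bounded overlap.

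Let $\Delta=|z'-w|$. By (a) and (b), the probability that index $i$ is chosen and $\Delta>\sigma r_i$ is $O(\sigma r_i^d)$. By \eqref{eq:edge2}, we always have $\Delta\lesssim r_i+\varrho_1^*(x)+\varrho_2^*(y)$. Hence
\begin{equation}\label{eq:Delta}
\E\,\Phi(\Delta)\lesssim\sigma I+W .
\end{equation}

For $\zeta\in W^{1,2}(D)$, integration along the segments from $z'$ to $z$ gives
\[
\E[\zeta(z)-\zeta(z')]=\int_D\langle J,\nabla\zeta\rangle\,du,
\]
where
\[
J(u)=\sum_ib_i\int_0^1(\chi_if)(u+tb_i)\;1\bigl[u+tb_i\in\oD,\ u-(1-t)b_i\in\oD\bigr]\,dt .
\]
Clearly $|J|\lesssim m$. Let $N$ be the set of $u$ such that $u\in3B_i$, and $u+b_i\notin\oD$ or $u-b_i\notin\oD$, for some $i$. By (b), $\int_N\Phi(m)\lesssim\sigma I$.

Let $u\in B_j\setminus N$. We may restrict the sum to those $i$ with $u\in3B_i$, and for these the indicators equal one by convexity. Replace $f(u+tb_i)$ by $f(u)$, and every other $b_i$ by $b_j$. By \eqref{eq:nb} the error is $o(1)r_j$. The restricted sum contains every $i$ with $u+tb_j\in B_i$, so $\sum_i\chi_i(u+tb_j)=1$. Thus $J(u)=f(u)b_j+o(1)r_j$. In view of \eqref{eq:phi},
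\begin{equation}\label{eq:H}
H:=J-fA^{-1}\nabla\varphi\qquad\text{satisfies}\qquad\int\Phi(|H|)\le o(1)I .
\end{equation}

Put $P=\int\Phi(|\nabla\varphi|)$. Let $\zeta$ be the solution in (T2) for the bounded field $Z=\Phi(|\nabla\varphi|)\nabla\varphi/|\nabla\varphi|^2$, with $Z=0$ where $\nabla\varphi=0$. Test the equation with $\varphi$. Since $z$ and $w$ have the same law, we obtain
\[
P=\E[\zeta(w)-\zeta(z')]-\int\langle H,\nabla\zeta\rangle .
\]
By (T3), with $\zeta^*=M|\nabla\zeta|$,
\begin{equation}\label{eq:P}
P\lesssim\E\bigl[\Delta\,(\zeta^*(w)+\zeta^*(z'))\bigr]+\int|H|\,\zeta^* .
\end{equation}

Let $\Psi(v)=\sup_{t\ge0}(tv-\Phi(t))$. We claim that $\int\Psi(c_0\zeta^*)\lesssim P$ for a constant $c_0>0$.

For $d\ge2$, the function $\Psi$ satisfies the hypothesis of (T4) with the conjugate exponents $s'$ and $d'$. Moreover $\Psi(\Phi(t)/t)\le\Phi(t)$, because $\Phi(t)/t$ is nondecreasing. The claim follows from (T2) and (T4), applied to $Z\mapsto\zeta^*$.

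For $d=1$ we have $\zeta'=AZ/f$ and $|Z|\le1$, so $c_0\zeta^*\le M|Z|\le1$ for small $c_0$. Here $\Psi(v)\le Rv^{s'}$ for $v\le1$, and $R|Z|^{s'}\le\Phi(|\varphi'|)$. The claim follows from the boundedness of $M$ on $L^{s'}$.

For $0<a<1$, Young's inequality gives $tv\le C_a\Phi(t)+a\Psi(c_0v)$. Apply this in \eqref{eq:P} with a small constant $a$, and recall that $w$ and $z'$ have bounded densities. By \eqref{eq:Delta} and \eqref{eq:H}, we find $P\lesssim o(1)I+W$.

Finally, \eqref{eq:phi} gives $|z-w|\le\Delta+|b_i|\lesssim\Delta+|\nabla\varphi(z)|+o(1)m(z)$. With \eqref{eq:W}, this implies
\[
\E\,\Phi(|z-w|)\lesssim(o(1)+\alpha)I+G .
\]
Insert this into \eqref{eq:I}. The constant $C_L$ is already fixed, so for small $\sigma$ and $\alpha$ the multiple of $I$ is absorbed. We obtain $I\le C(\Phi(\delta)+G)$, which proves the theorem. \qed

\begin{cor}\label{C:stab}
For a smooth problem there is $\alpha>0$ such that every triple \eqref{eq:state} satisfies
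\begin{align}
\int|x-y|^d\,d\gamma+\nu(V)&\lesssim\delta^d+G_\delta\qquad(2h\le\delta\le1),\label{eq:plain}\\
\int|x-y|^d\,d\gamma&\lesssim h^d+\nu(V).\label{eq:stab}
\end{align}
\end{cor}

\begin{proof}
For \eqref{eq:plain}, take $s=d+1$ and $R=\delta$ in Theorem~\ref{T:structure}. Pairs with $|x-y|<\delta$ contribute $O(\delta^d)$ to the left side.

Now let $r\ge Ch$ with $C$ large. By the first condition in \eqref{eq:block}, at least half of the measure of a block in $Q\in\mathcal Q_r$ is carried by pairs with $r/C\le|x-y|\le2r$. Each pair is counted in this way for a bounded number of balls. Hence $G_{Ch}\lesssim\nu(V)$, and \eqref{eq:stab} follows from \eqref{eq:plain}. If $Ch>1$, then \eqref{eq:stab} is trivial.
\end{proof}

\section{Convergence}\label{S:conv}

We first show that random sampling exhausts the blocks in a ball quickly, even if they are chosen by an adversary.

\begin{lma}\label{L:sample}
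Let $Q\in\mathcal Q_r$ with $r\ge2h$. Suppose that pairs are drawn one after another, each from an $\alpha$-block in $Q$ that contains none of the earlier draws. The block, and the decision to continue, may depend on the past. Suppose that the conditional probabilities of each draw are within a factor $\Lambda'=\Lambda^2$ of the uniform distribution on the block. Then the expected number of draws is at most $C_\alpha\ell r^d$.
\end{lma}

\begin{proof}
Constants in this proof may depend on $\alpha$. Let $k=\ell r^d\gtrsim1$. The numbers $k_1,k_2$ of points of $X,Y$ in $Q$ are $\asymp k$.

The draws from blocks of any given kind again satisfy the hypotheses, so we may treat finitely many kinds separately. By symmetry, consider only blocks $E\times F$ satisfying \eqref{eq:block}. For a constant integer $K$,
\[
|F|\gtrsim k,\qquad|(Y\cap Q)\setminus F|\le K|E| .
\]
Call the block \emph{thick} if $|E|\ge\theta_0k$ and \emph{thin} otherwise, where $\theta_0>0$ is a small constant. For each kind it suffices to show that more than $Ck$ draws occur with probability at most $\frac12$. Applying this repeatedly to the remaining draws then bounds the expectation.

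{\it Thick blocks.} Let $S_0,S_1,\dots$ be the blocks. Put $\xi_t=\sum_{t'<t}1_{S_{t'}}/|S_{t'}|$, and let $\xi_t(S)$ be the sum of $\xi_t$ over a set $S$. For fixed $S$, the process
\[
1[\text{no draw before $t$ lies in }S]\;\exp\bigl(\xi_t(S)/\Lambda'\bigr)
\]
is a nonnegative supermartingale starting at $1$. There are at most $2^{k_1+k_2}$ product sets. So with probability at least $\frac12$, we have $\xi_t(S_t)\le\Lambda'(k_1+k_2+1)$ for all $t$. On this event, after $n$ draws,
\[
\frac{n^2}{k_1k_2}\le\|\xi_n\|_2^2=\sum_{t<n}\frac{2\xi_t(S_t)+1}{|S_t|}\lesssim\frac nk .
\]
Hence $n\lesssim k$.

{\it Thin blocks.} Call a row \emph{full} once it has received $n_0=2K+2$ draws. Let $\mathcal B$ be the event that, for some $1\le j<\theta_0k$, there are $j$ full rows whose first $n_0$ draws all lie in a common set of at most $2Kj$ columns.

Given its row, a draw falls in a fixed set of at most $2Kj$ columns with conditional probability $O(j/k)$. A union bound over the sets of rows and columns gives
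\[
\PP(\mathcal B)\le\sum_{1\le j<\theta_0k}\Bigl(\frac{Ck}j\Bigr)^{(2K+1)j}\Bigl(\frac{Cj}k\Bigr)^{(2K+2)j}\le\sum_{j\ge1}(C'\theta_0)^j\le\frac14
\]
for small $\theta_0$.

Until $\mathcal B$ occurs, at most half of the rows of a thin block $E\times F$ are full. Indeed, all earlier draws in rows of $E$ lie in the at most $K|E|$ columns outside $F$. So until then, each draw hits a row that is not full with conditional probability at least $1/(2\Lambda')$. This can happen at most $n_0k_1$ times. By Markov's inequality, more than $8\Lambda'n_0k_1$ draws occur with probability at most $\frac14+\frac14$.
\end{proof}

\begin{lma}\label{L:window}
Let $2h\le\delta\le1$, let $\mathcal S\subset X\times Y$ be fixed, and let $\tau$ be a stopping time of GenCol. Suppose that at each iteration $t<\tau$,
\[
0<\nu(V_t)\lesssim G_\delta+\nu(V_t\cap\mathcal S),
\]
where $G_\delta$ is computed from $V_t$. Put $n=\ell\log(2/\delta)+|\mathcal S|$. If $\beta\ell\ge Cn$, then $\E\tau\le Cn$.
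\end{lma}

\begin{proof}
Divide time into windows of $\lfloor(\beta-2)\ell\rfloor$ iterations, and condition on the past at the start of a window. By \eqref{eq:life}, a pair accepted in the window is not a violator later in the window.

At each iteration, and for each $Q\in\mathcal Q_r$ with $r\ge\delta$ and $g(Q)>0$, fix a block attaining $g(Q)$. Score one point for each of these blocks that contains the accepted pair, and one more if that pair lies in $\mathcal S$. By \eqref{eq:unif} and the hypothesis, each iteration before $\tau$ has conditional expected score $\gtrsim1$.

The iterations that score for a given $Q$ form a sequence of draws as in Lemma~\ref{L:sample}. The expected score of the window is therefore
\[
\lesssim\sum_{r\ge\delta}|\mathcal Q_r|\,\ell r^d+|\mathcal S|\lesssim n .
\]
So the expected number of iterations of the window that precede $\tau$ is at most $C_1n$. If the window has length at least $2C_1n$, it lies entirely before $\tau$ with probability at most $\frac12$. Summing over the windows gives $\E\tau\le2C_1n$.
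\end{proof}

Let $\tau_\eps$ be the first iteration with $\gap(\gamma_t)\le\eps$.

\begin{thm}\label{T:rate}
For every smooth problem there is a constant $C$ with the following property. Consider any discretization, any feasible initial set and any solver, and assume \eqref{eq:unif}. If $Ch^{d_*}\le\eps\le\frac12$ and $\beta\ge C\log(1/\eps)$, then
\[
\E\,\tau_\eps\le C\,\ell\log(1/\eps).
\]
\end{thm}

\begin{proof}
Let $\delta$ be a small constant multiple of $\eps^{1/d_*}$. For large $C$ we have $\delta\ge2h$. For $t<\tau_\eps$, inequality \eqref{eq:gap} gives $\int|x-y|^dd\gamma_t\gtrsim\eps^{d/d_*}$. This term absorbs $\delta^d$ in \eqref{eq:plain}, leaving $\nu(V_t)\lesssim G_\delta$. Also $V_t\ne\emptyset$, because $\gamma_t$ is not optimal. Now apply Lemma~\ref{L:window} with $\mathcal S=\emptyset$.
\end{proof}

\begin{cor}\label{C:exact}
For every smooth problem and every $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Assume \eqref{eq:unif} and $\beta\ge C_\theta\ell^{1+\theta}h^d$. Then, for any initial set and solver, GenCol stops at an exact optimizer after at most $C_\theta\ell^{2+\theta}h^d$ iterations in expectation. For $h=O(\ell^{-1/d})$ this is $O(\ell^{1+\theta})$.
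\end{cor}

\begin{proof}
Let $\tau$ be the first iteration with $V_t=\emptyset$, and put $R=h\ell^{\theta/d}$. If $R\ge1$ or $\ell$ is bounded, apply Lemma~\ref{L:window} with $\mathcal S=X\times Y$ and $\delta=1$.

Otherwise let $\mathcal S=\{|x-y|<R\}$, so that $|\mathcal S|\lesssim\ell^2R^d=\ell^{2+\theta}h^d$. Use Theorem~\ref{T:structure} with $\delta=2h$ and $s=d+3d/\theta$. Then $\Phi(\delta)\le(2h/R)^{s-d}\le C_\theta\ell^{-3}$, and so
\[
\nu(V_t\setminus\mathcal S)\le C_\theta(\ell^{-3}+G_\delta).
\]
A nonempty $V_t$ has measure at least $(\Lambda\ell)^{-2}$, which absorbs the term $\ell^{-3}$ for large $\ell$. Thus Lemma~\ref{L:window} applies. Since $\ell h^d\gtrsim1$, we have $\ell\log(1/h)\le C_\theta\ell^{2+\theta}h^d$, and the bound follows.
\end{proof}

The stability estimate also shows that no choice of solver can improve the rate.

\begin{thm}\label{T:lower}
Consider a discretized smooth problem and assume \eqref{eq:unif}. Suppose that the initial set contains at most $\ell/(4\Lambda)$ pairs with $|x-y|\le r_0$, where $0<r_0\le1$. Then, for every solver, every $\beta\ge3$ and every $\eps\ge Ch^{d_*}$,
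\[
\E\,\tau_\eps\ge C^{-1}\ell\log\bigl(r_0^2/(C\eps)\bigr).
\]
\end{thm}

\begin{proof}
Consider the dyadic radii $r$ between $C\sqrt\eps$ and $r_0$. Let $t_r$ be the first iteration with $\gamma_t(|x-y|\le r)\ge\frac12$. By \eqref{eq:gap} and Markov's inequality, $t_r\le\tau_\eps$.

A pair carries mass at most $\Lambda/\ell$. So at least $\ell/(4\Lambda)$ pairs of length at most $r$ are accepted before $t_r$. Let $n_t$ be the number of our radii with $t<t_r$ and $|x_t-y_t|\le r$. Then $\sum_{t<\tau_\eps}n_t$ is at least $\ell/(4\Lambda)$ times the number of radii.

Given the past at iteration $t$, let $r_*$ be the largest radius with $t<t_{r_*}$. If there is none, $n_t=0$. Otherwise \eqref{eq:stab} gives $\nu(V_t)\gtrsim r_*^d$, since $r_*\ge Ch$. By \eqref{eq:unif}, the conditional expectation of $n_t$ is $\lesssim\sum_{r\le r_*}(r/r_*)^d\lesssim1$. The assertion follows.
\end{proof}

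\subsubsection*{Remarks.}
\begin{enumerate}
\item For fixed large $\beta$, Theorem~\ref{T:rate} gives exponential convergence down to the level $\max(e^{-\beta/C},Ch^{d_*})$, with memory $O(\ell)$.
\item In the range of Theorem~\ref{T:rate}, \eqref{eq:gap} and \eqref{eq:stab} give $\nu(V_t)\gtrsim\eps^{d/d_*}$ for $t<\tau_\eps$. With the proposal rules described after \eqref{eq:unif}, each accepted pair thus needs $O(\eps^{-d/d_*})$ proposals on average, independently of $\ell$.
\item Tail clearing enters the upper bounds only through \eqref{eq:life}. The proof shows that it does no harm if the tail lasts as long as one pass through all the scales. Next we show that some such condition is necessary.
\end{enumerate}

\section{A counterexample for short tails}\label{S:short}

The simplest smooth problem already suffices. A solver can keep the search busy in one half of the rows until everything learned about the other half has been discarded.

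\begin{thm}\label{T:short}
Let $c(x,y)=|x-y|^2$ and $T=\mathrm{id}$. Let $\mu_1=\mu_2$ be uniform on $X=Y$, with $h\le\Lambda\ell^{-1/d}$, and assume \eqref{eq:unif}. There is $c_0>0$ such that the following holds for $\eps=c_0\ell^{-2/(3d)}$ and $3\le\beta\le c_0\log(1/\eps)$. For a suitable initial set and solver, $\tau_\eps\ge\ell^{17/16}$ with probability tending to one as $\ell\to\infty$.
\end{thm}

For the same $\eps$ and large $\ell$, Theorem~\ref{T:rate} gives $\E\tau_\eps=O(\ell\log\ell)$ as soon as $\beta\ge C\log(1/\eps)$.

\begin{proof}
Put $\delta=\ell^{-1/(3d)}$ and $\rho=\ell^{-1/(4d)}$. Call a pair \emph{short} if its length is at most $\rho$, and \emph{long} otherwise.

Take a maximal matching in the graph that joins points of $X$ at distance between $\delta$ and $2\delta$. All degrees in this graph are $\asymp\ell\delta^d$, so the matching covers $\gtrsim\ell$ points. Let $\pi_0$ swap the matched points and fix the others. The initial set is the graph of $\pi_0$.

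Split the orbits of $\pi_0$ into two classes $X_0,X_1$, each containing at least a third of the points of every ball of radius at least $\rho$. A random split does this for large $\ell$.

Join two orbits whenever a short pair between them has been accepted, and call the connected components \emph{clusters}. The solver acts as follows as long as no cluster has more than $18$ points.

{\it Base solution.} Let $\pi$ be an optimal permutation among the short pairs of $\Omega$. By induction in time one exists, and on each cluster the sum of its costs is at most that of $\pi_0$, hence at most $72\delta^2$. For each short $(x,y)\in\Omega$, draw an arc $y\to\pi(x)$ of weight $\kappa(x,y)-\kappa(x,\pi(x))$. There are no negative cycles. Let $q(y)$ be the least weight of a path ending at $y$, the empty path included. Put $p(x)=q(\pi(x))+\kappa(x,\pi(x))$.

Then $|p|,|q|\le72\delta^2$, and the constraints of the short pairs in $\Omega$ hold. Since $144\delta^2<\rho^2$, so do the constraints of all long pairs. Thus $\pi$ and $(p,q)$ are optimal on $\Omega$.

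{\it Modification of the dual.} Divide time into phases, which alternate between $j=0$ and $j=1$. A phase runs through the dyadic levels $r=\frac14,\frac18,\dots$ with $r\ge\ell^{-1/(16d)}$, and spends $\lceil c_1\ell\rceil$ iterations on each. Here $c_1$ is a small constant.

At level $r$, call $x\in X_j$ \emph{free} if no short pair has been accepted in its cluster, and $\Omega$ contains no long pair $(x,y)$ with $|x-y|\le r$. The solver adds $r^2/2$ to both $p(x)$ and $q(\pi(x))$ for every free $x$. This preserves feasibility on $\Omega$ and complementary slackness, so the dual solution remains optimal.

Now every long violator lies in a free row. All pairs with $x$ free, $y\in X_{1-j}$ and $|x-y|\le r/2$ are violators. So as long as at least half of $X_j$ is free,
\begin{equation}\label{eq:many}
|V_t|\gtrsim\ell^2r^d\ge\ell^{31/16}.
\end{equation}

{\it Estimates.} Stop the process after $\lceil\ell^{17/16}\rceil$ iterations, or earlier if one of three events occurs: a cluster exceeds $18$ points, more than $\ell^{15/16}$ short pairs have been accepted, or less than half of $X_j$ is free. We show that each has probability tending to zero.

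By \eqref{eq:unif} and \eqref{eq:many}, any $k$ given distinct pairs are all accepted with probability at most $(C\ell^{-7/8})^k$. Each point belongs to $O(\ell^{3/4})$ short pairs. So the expected number of accepted short pairs is $O(\ell^{7/8})$. The expected number of trees of nine accepted short pairs joining ten orbits is $O(\ell\cdot\ell^{-9/8})$. This deals with the first two events.

For the third, note that long pairs are never active. While such a pair remains in $\Omega$, no younger pair is removed, so it is gone after at most $\beta\ell$ further iterations. For small $c_0$ a phase lasts longer than this. Hence, at the start of a phase, $\Omega$ has no long pair in the rows of $X_j$.

At level $r$, a row of $X_j$ that is not free therefore belongs to one of the $o(\ell)$ clusters with an accepted short pair, or has received a pair of length at most $r$ in the present phase. At a level $r'\ge r$, such a pair is accepted with conditional probability $O((r/r')^d)$, by \eqref{eq:many}. These probabilities sum to $O(c_1\ell)$ over the phase up to level $r$, which is at most $\ell/100$ for small $c_1$. By Azuma's inequality, the number of such pairs exceeds $\ell/50$ with probability at most $\exp(-\ell/(C\log\ell))$. Since $|X_j|\ge\ell/6$, a union bound over phases and levels deals with the third event.

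With probability tending to one, the plan thus agrees with $\pi_0$ outside $o(\ell)$ points throughout. Its cost stays $\gtrsim\delta^2$, while the optimal cost is zero. This proves the theorem for small $c_0$.
\end{proof}

The dual solutions used here need not be basic. The example therefore says nothing about the warm-started simplex method.

\section{Conclusions}

For smooth two-marginal problems with nearly uniform sampling, we proved that GenCol converges exponentially down to a mesh-dependent floor, provided the tail length is logarithmic in the accuracy. The time constant is of order $\ell$, and this is optimal. The logarithmic tail is necessary for any guarantee of this kind that holds for all solvers. With tails of length $\ell^{1+\theta}$ on quasi-uniform meshes, exact termination takes almost linearly many iterations.

Several questions remain open. The warm-started simplex method changes the dual solution only gradually, and with it a constant $\beta$ might suffice at all accuracies. A quantitative version of Lemma~\ref{L:rigid} might replace the factor $\ell^\theta$ in Corollary~\ref{C:exact} by a power of $\log\ell$. Our proof does not cover domains with corners, discontinuous optimal maps, or more than two marginals.

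\end{document}
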